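\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\Ha}{{\rm H}_{\alpha}}
\newcommand{\UE}{\overline{\rm E}}
\newcommand{\LE}{\underline{\rm E}}

\begin{document}

\title{Tight approximation thresholds for robust optimization\\ with belief functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear programming problem with uncertain costs is studied. The costs belong to a discrete scenario set equipped with a belief function, and the generalized Hurwicz criterion with pessimism-optimism degree $\alpha$ is minimized. Goerigk, Guillaume, Kasperski and Zieli\'nski proved that this problem is NP-hard for $\alpha<1$, using exponentially many focal sets of unbounded size. In this paper the focal sets are listed explicitly and have at most $z$ elements. The best approximation ratio attainable in polynomial time, unless P=NP, is determined for all $\alpha$ and $z\geq 2$. For $\alpha>0$ it equals $\rho=\frac{z-2+\beta}{\alpha(z-1)}$, where $\beta=\max\{\alpha,1/z\}$, and one linear program attains it. On the unit simplex the best ratio equals $\min\{\rho,z-1\}$. For a single possibility distribution and $0<\alpha<1$, the problem is shown to be strongly NP-hard and to admit a polynomial time approximation scheme.
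\end{abstract}
\noindent\textbf{Keywords}: robust optimization, Hurwicz criterion, belief function, hardness of approximation

\section{Introduction}

The subject of this paper is the linear programming problem
\begin{equation}
\label{det}
\begin{array}{ll}
\min & \pmb{c}^T\pmb{x}\\
& \pmb{x}\in\mathbb{X},
\end{array}
\end{equation}
in which $\mathbb{X}\subseteq\mathbb{R}^n$ is a nonempty polytope, given by linear constraints, and the cost vector $\pmb{c}$ is not known exactly. Its possible values, called \emph{scenarios}, are listed as $\pmb{c}_1,\dots,\pmb{c}_K$. We assume that $\pmb{c}_k^T\pmb{x}\geq 0$ for all $\pmb{x}\in\mathbb{X}$ and $k\in[K]=\{1,\dots,K\}$. Partial knowledge of which scenario will occur is expressed in the \emph{theory of evidence}~\cite{D67,SH76}: a unit of mass is divided among some subsets of scenarios, called \emph{focal sets}. The masses determine a family of probability distributions, and so each solution $\pmb{x}$ has a largest expected cost $\UE(\pmb{x})$ and a smallest expected cost $\LE(\pmb{x})$. Given a \emph{pessimism-optimism degree} $\alpha\in[0,1]$, one minimizes the \emph{generalized Hurwicz criterion} (see, e.g.,~\cite{TD19}):
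\begin{equation}
\label{robf}
(\text{ROBF})\quad
\begin{array}{ll}
\min & \Ha(\pmb{x})=\alpha\,\UE(\pmb{x})+(1-\alpha)\,\LE(\pmb{x})\\
& \pmb{x}\in\mathbb{X}.
\end{array}
\end{equation}

This problem of \emph{robust optimization with belief functions} was investigated by Goerigk, Guillaume, Kasperski and Zieli\'nski~\cite{GGKZ23}. Let $z$ bound the size of the focal sets. They showed that~(\ref{robf}) reduces to a linear program if $z=1$, if $\alpha=1$, or if $z=2$ and $\alpha\geq 1/2$. Their main result~\cite[Theorem~1]{GGKZ23} is that~(\ref{robf}) is NP-hard for each $\alpha\in[0,1)$. The reduction uses exponentially many focal sets of unbounded size, described by a rule. It excludes approximation for $\alpha=0$, but no inapproximability bound is given for $\alpha>0$. On the positive side, \cite[Theorem~3]{GGKZ23} gives the ratio $z\max\{1,\frac{1-\alpha}{\alpha}\}$, and \cite[Theorem~4]{GGKZ23} gives an instance-dependent ratio whose worst case is $1/\alpha$.

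We strengthen the hardness result, and improve the algorithms, until the two bounds meet for every $\alpha$ and $z$. The thresholds are shown in Table~\ref{tab}. All our reductions list the focal sets explicitly and assume only that P$\neq$NP. In particular, the three easy cases above are the only pairs $(\alpha,z)$ for which a polynomial time approximation scheme (PTAS) exists, and $1/\alpha$ is the best constant ratio when $z$ is unrestricted. We also find the threshold when $\mathbb{X}$ is the unit simplex, which models a decision maker who randomizes among $n$ given acts. For $\alpha\geq 1/z$ this special case is as hard to approximate as the general one.

\begin{table}[ht]
\centering
\caption{The best polynomial time approximation ratio for focal sets of size at most $z\geq 2$, unless P=NP.}\label{tab}
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{l|ccc}
$\mathbb{X}$ & $\alpha=0$ & $0<\alpha\leq 1/z$ & $1/z\leq\alpha\leq 1$\\ \hline
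polytope & no finite ratio & $\dfrac{z-1}{\alpha z}$ & $\dfrac{z-2+\alpha}{\alpha(z-1)}$\\
unit simplex & $1$ & $z-1$ & $\dfrac{z-2+\alpha}{\alpha(z-1)}$
\end{tabular}
\end{table}

Related models have been studied before. The Hurwicz criterion for combinatorial problems, with one focal set, is treated in~\cite{KZ15}, and focal sets that are Cartesian products are treated in~\cite{VALP23}. Our proofs build on several known techniques. The basic gadget is a version of the partition systems of Feige~\cite{F98}, which also give tight bounds for concave coverage problems~\cite{BFF21}. For the simplex we hide a vertex among dummy vertices, an idea of Feige and Kilian~\cite{FK00} that underlies the fortification of games~\cite{M14,BSVV15}, and combine this with sampling at many scales. The main algorithm replaces the cumulative weights of an ordered average by their concave envelope, a device familiar from distortion risk measures (see, e.g.,~\cite{PWW}).

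The remaining sections are arranged as follows. Section~\ref{secmodel} fixes the notation and states the main theorem. Section~\ref{sechard} proves the lower bound for polytopes and examines the hypercube used in~\cite{GGKZ23}. Section~\ref{secsimplex} proves the lower bound for the unit simplex. The matching algorithms are given in Section~\ref{secappr}, and Section~\ref{secpos} deals with fuzzy focal sets.

\section{Belief functions and the ROBF problem}
\label{secmodel}

A \emph{mass function} is given by a list $\mathcal{F}$ of nonempty subsets of $[K]$, the focal sets, and by positive numbers $m(F)$, $F\in\mathcal{F}$, with sum~1. Its \emph{belief function} is ${\rm Bel}(A)=\sum_{F\subseteq A}m(F)$. A distribution ${\rm P}$ on $[K]$ is admissible if ${\rm P}(A)\geq{\rm Bel}(A)$ for all $A\subseteq[K]$. The extreme expected costs over the admissible distributions are (see~\cite{TD19,GGKZ23})
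\begin{equation}
\label{ule}
\UE(\pmb{x})=\sum_{F\in\mathcal{F}}m(F)\max_{k\in F}\pmb{c}_k^T\pmb{x},\qquad
\LE(\pmb{x})=\sum_{F\in\mathcal{F}}m(F)\min_{k\in F}\pmb{c}_k^T\pmb{x}.
\end{equation}
All data, including $\alpha$, are rational, and ${\rm OPT}$ is the optimal value of~(\ref{robf}). As in~\cite{GGKZ23}, different indices may carry equal cost vectors. Merging such indices neither changes $\Ha$ nor enlarges a focal set.

Let $z\geq 2$ and suppose that $|F|\leq z$ for all $F\in\mathcal{F}$. Let $\pmb{y}_F(\pmb{x})\in\mathbb{R}^z_+$ be the vector of the costs $\pmb{c}_k^T\pmb{x}$, $k\in F$, in which one fixed scenario of $F$ is repeated if $|F|<z$. Then
\[
\Ha(\pmb{x})=\sum_{F\in\mathcal{F}}m(F)\,h(\pmb{y}_F(\pmb{x})),\qquad\text{where}\quad
h(\pmb{y})=\alpha\max_{k\in[z]}y_k+(1-\alpha)\min_{k\in[z]}y_k.
\]
The function $h$ is nondecreasing and positively homogeneous, and
\begin{equation}
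\label{lip}
|h(\pmb{y})-h(\pmb{y}')|\leq\|\pmb{y}-\pmb{y}'\|_\infty\leq\|\pmb{y}-\pmb{y}'\|_2.
\end{equation}
Define
\[
\beta=\max\left\{\alpha,\frac1z\right\},\qquad
\gamma=\frac{z-2+\beta}{z-1}=\beta+\frac{(z-2)(1-\beta)}{z-1},
\]
so that $\alpha\leq\beta\leq\gamma\leq 1$. For $\alpha>0$ put
\begin{equation}
\label{rho}
\rho=\frac{\gamma}{\alpha},\qquad \rho_\Delta=\frac{\gamma}{\beta}=\min\{\rho,z-1\}.
\end{equation}
To see the last equality, note that $\gamma/\beta=\frac{(z-2)/\beta+1}{z-1}\leq z-1$, with equality for $\beta=1/z$, and that $\gamma/\beta\leq\rho$, with equality for $\beta=\alpha$. The following theorem is the main result of the paper.

\begin{thm}
\label{main}
Fix $z\geq 2$ and $\alpha\in[0,1]$, and consider ROBF with explicitly listed focal sets of size at most $z$.
\begin{enumerate}
\item[(i)] If $\alpha>0$, then a $\rho$-approximate solution can be found by solving one linear program. Approximation within any smaller constant is NP-hard, even if $\mathbb{X}\subseteq[0,1]^n$ is a product of simplices and the focal sets are pairwise disjoint and have equal masses.
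\item[(ii)] If $\alpha>0$ and $\mathbb{X}$ is the unit simplex $\{\pmb{x}\in\mathbb{R}^n_+:\sum_i x_i=1\}$, then a $\rho_\Delta$-approximate solution can be found in polynomial time. Approximation within any smaller constant is NP-hard.
\item[(iii)] If $\alpha=0$, then it is NP-hard to decide whether ${\rm OPT}=0$ for the instances described in~(i), while on the unit simplex the problem is polynomially solvable.
\end{enumerate}
\end{thm}

We have $\gamma=\beta$ exactly when $z=2$ or $\alpha=1$, and $\beta=\alpha$ exactly when $\alpha\geq 1/z$. Moreover, $\rho$ and $\rho_\Delta$ tend to $1/\alpha$ as $z\to\infty$. This yields the following classification.

\begin{cor}
\label{cordich}
Assume that P$\neq$NP and fix $z\geq 2$ and $\alpha$. The ROBF problem is polynomially solvable if $\alpha=1$, or if $z=2$ and $\alpha\geq 1/2$, and otherwise it has no PTAS. On the unit simplex it is polynomially solvable if $\alpha\in\{0,1\}$ or $z=2$, and otherwise it has no PTAS. If $\alpha>0$ and $z$ is unrestricted, then no constant ratio below $1/\alpha$ is attainable, even on the unit simplex.
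\end{cor}

\section{Computational complexity of the ROBF problem}
\label{sechard}

We reduce from the \textsc{Label Cover} problem. An instance consists of a bipartite multigraph $(V,U,\mathcal{E})$, two finite label sets $L$ and $R$, and a map $\pi_e:L\to R$ for each edge $e$. All vertices on the same side have the same positive degree. The endpoints of $e$ are denoted by $v(e)\in V$ and $u(e)\in U$. A labeling $\sigma$ assigns labels from $L$ to $V$ and labels from $R$ to $U$. It \emph{satisfies} $e$ if $\pi_e(\sigma(v(e)))=\sigma(u(e))$. The \emph{value} of the instance is the largest fraction of edges satisfied by a labeling. We use the following consequence of the PCP theorem and the parallel repetition theorem; see~\cite{F98} for the regularity of the graph.

\begin{thm}[\cite{ALMSS98,AS98,R98}]
\label{pcp}
For every $\delta>0$ there are label sets $L$ and $R$ for which it is NP-hard to distinguish \textsc{Label Cover} instances of value~1 from those of value at most $\delta$.
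\end{thm}

Expectations over vertices and edges refer to the uniform distribution, and $e\sim u$ means that $e$ is a uniformly random edge incident to $u$. By regularity, if $u$ is uniform and $e\sim u$, then $e$ and $v(e)$ are uniform.

The reduction rests on a family of vectors for which $h$ equals $\alpha$, while $h$ equals $\gamma$ at their average. Let $J=[z]$ if $\alpha\leq 1/z$, and $J=\{2,\dots,z\}$ otherwise. For $j\in J$, let $\pmb{a}_j\in\{0,1\}^z$ have a zero in position $j$ and ones elsewhere, and let $\overline{\pmb{a}}=\frac{1}{|J|}\sum_{j\in J}\pmb{a}_j$. In the first case $\overline{\pmb{a}}=(\frac{z-1}{z},\dots,\frac{z-1}{z})$, and in the second $\overline{\pmb{a}}=(1,\frac{z-2}{z-1},\dots,\frac{z-2}{z-1})$. In both cases
\begin{equation}
\label{gadget}
h(\pmb{a}_j)=\alpha\quad(j\in J),\qquad h(\overline{\pmb{a}})=\gamma,\qquad
\|\pmb{a}_j-\overline{\pmb{a}}\|_2^2=1-\frac{1}{|J|}\leq 1.
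\end{equation}
For example, if $z=3$ and $\alpha=\frac12$, then $h$ equals $\frac12$ at $(1,0,1)$ and $(1,1,0)$, and it equals $\frac34$ at $(1,\frac12,\frac12)$.

Fix an instance of \textsc{Label Cover}. For a matrix $\pmb{\phi}\in\mathbb{R}_+^{V\times L}$, write $\phi_v=\sum_{b\in L}\phi_{v,b}$ for its row sums. For an edge $e$, a vertex $u\in U$ and a map $g:R\to J$, define
\[
\pmb{y}_{e,g}(\pmb{\phi})=\sum_{b\in L}\phi_{v(e),b}\;\pmb{a}_{g(\pi_e(b))},\qquad
\pmb{y}_{u,g}(\pmb{\phi})=\E_{e\sim u}\pmb{y}_{e,g}(\pmb{\phi}).
\]
The coordinates of these vectors are linear in $\pmb{\phi}$, with coefficients in $[0,1]$. Suppose that $\sigma$ satisfies all edges, and let $\pmb{\phi}^\sigma$ have entries~1 in the positions $(v,\sigma(v))$ and 0 elsewhere. Then
\begin{equation}
\label{complete}
\pmb{y}_{e,g}(\pmb{\phi}^\sigma)=\pmb{a}_{g(\sigma(u))}\quad\text{for every edge $e$ incident to $u$.}
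\end{equation}
If the value of the instance is small, then $\pmb{y}_{u,g}(\pmb{\phi})$ is instead usually close to a multiple of $\overline{\pmb{a}}$. Below, a random $g$ is uniform among all maps from $R$ to $J$ and is independent of $u$.

\begin{lem}
\label{avg}
Suppose that the instance has value at most $\delta$. If $B>0$ and $\pmb{\phi}\in\mathbb{R}_+^{V\times L}$ satisfies $\phi_v\leq B$ for all $v\in V$, then
\[
\E_{u,g}h(\pmb{y}_{u,g}(\pmb{\phi}))\geq\gamma\E_v\phi_v-B\sqrt{\delta}.
\]
\end{lem}
\begin{proof}
For $u\in U$ and $r\in R$ put
\[
\mu_u(r)=\E_{e\sim u}\sum_{b:\,\pi_e(b)=r}\phi_{v(e),b},\qquad
\lambda_u=\sum_{r\in R}\mu_u(r)=\E_{e\sim u}\phi_{v(e)}\leq B.
\]
Give each $u$ a label that maximizes $\mu_u$. Give each $v$ a random label that equals $b$ with probability at least $\phi_{v,b}/B$, which is possible because $\phi_v\leq B$. The expected fraction of satisfied edges is at least $\frac1B\E_u\max_r\mu_u(r)$. Hence $\E_u\max_r\mu_u(r)\leq B\delta$.

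For fixed $u$ we have
\[
\pmb{y}_{u,g}(\pmb{\phi})-\lambda_u\overline{\pmb{a}}=\sum_{r\in R}\mu_u(r)\,(\pmb{a}_{g(r)}-\overline{\pmb{a}}),
\]
which is a sum of independent random vectors with mean zero. By~(\ref{gadget}),
\[
\E_{u,g}\|\pmb{y}_{u,g}(\pmb{\phi})-\lambda_u\overline{\pmb{a}}\|_2^2
\leq\E_u\sum_{r\in R}\mu_u(r)^2\leq B\E_u\max_r\mu_u(r)\leq B^2\delta.
\]
Now $h(\lambda_u\overline{\pmb{a}})=\gamma\lambda_u$ and $\E_u\lambda_u=\E_v\phi_v$. The lemma follows from~(\ref{lip}) and the Cauchy--Schwarz inequality.
\end{proof}

\begin{thm}
\label{thmprod}
For all $z\geq2$, $\alpha\in[0,1]$ and $\varepsilon>0$ there is a polynomial reduction from an NP-hard problem to ROBF, with focal sets of size $z$, such that ${\rm OPT}\leq\alpha$ for yes-instances and ${\rm OPT}\geq\gamma-\varepsilon$ for no-instances. The set $\mathbb{X}$ is a product of simplices, all scenarios lie in $[0,1]^n$, and the focal sets are pairwise disjoint and have equal masses.
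\end{thm}
\begin{proof}
Take an instance from Theorem~\ref{pcp} with $\delta=\varepsilon^2$, and let
\[
\mathbb{X}=\Big\{\pmb{x}\in\mathbb{R}_+^{V\times L}:\ \sum_{b\in L}x_{v,b}=1\text{ for all }v\in V\Big\}.
\]
For each pair $(u,g)$, create $z$ new scenarios under which the costs of $\pmb{x}$ are the coordinates of $\pmb{y}_{u,g}(\pmb{x})$. These scenarios form a focal set of mass $1/(|U|\,|J|^{|R|})$. As $|R|$ is a constant, the construction is polynomial, and
\[
\Ha(\pmb{x})=\E_{u,g}h(\pmb{y}_{u,g}(\pmb{x})).
\]
If $\sigma$ satisfies all edges, then $\Ha(\pmb{\phi}^\sigma)=\alpha$ by~(\ref{gadget}) and~(\ref{complete}). If the value is at most $\delta$, then Lemma~\ref{avg} with $B=1$ gives $\Ha(\pmb{x})\geq\gamma-\varepsilon$ for every $\pmb{x}\in\mathbb{X}$.
\end{proof}

It is shown in~\cite[Theorem~2]{GGKZ23} that ROBF can be solved by $z^{|\mathcal{F}|}$ linear programs. The remark after that theorem, in the arXiv version, asserts polynomial solvability for constant $z$. By Theorem~\ref{thmprod} this cannot hold unless P=NP. The remark is valid for constant $|\mathcal{F}|$.

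The reduction in~\cite{GGKZ23} uses the hypercube
\[
\mathbb{Q}_N=\{(\pmb{x},\overline{\pmb{x}})\in\mathbb{R}_+^{2N}:\ x_i+\overline{x}_i=1,\ i\in[N]\}.
\]
We now show that the boundary of polynomial solvability and the optimality of $1/\alpha$ persist on this feasible set. The second part uses the long code of~\cite{BGS98}.

\begin{thm}
\label{thmcube}
Consider ROBF with $\mathbb{X}=\mathbb{Q}_N$ and nonnegative scenarios.
\begin{enumerate}
\item[(i)] It is NP-hard for $z=2$ and each $\alpha<1/2$, and for $z=3$ and each $\alpha<1$.
\item[(ii)] For all $\alpha\in(0,1)$ and $\varepsilon>0$ there is a constant $z$ for which it is NP-hard to approximate within $1/\alpha-\varepsilon$.
\end{enumerate}
\end{thm}
\begin{proof}
(i) Take an instance of the NP-hard \textsc{Max Cut} problem~\cite{GJS76}, a graph on $[N]$ with $M$ edges. Let $C(\pmb{x})$ be the sum of $|x_u-x_v|$ over the edges $\{u,v\}$. Since $C$ is convex, its maximum over $[0,1]^N$ is attained at a vertex and equals the size of a largest cut. For each edge form a focal set of mass $1/M$ with two scenarios, of costs
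\[
x_u+\overline{x}_v=1+(x_u-x_v)\qquad\text{and}\qquad\overline{x}_u+x_v=1-(x_u-x_v).
\]
Then $\Ha=1-(1-2\alpha)C(\pmb{x})/M$. If each focal set receives a third scenario, of cost $2(x_u+\overline{x}_u)=2$, then $\Ha=1+\alpha-(1-\alpha)C(\pmb{x})/M$. In the stated ranges of $\alpha$, minimizing $\Ha$ amounts to maximizing $C$.

(ii) Take an instance from Theorem~\ref{pcp}. Introduce a pair $x_{u,\omega},\overline{x}_{u,\omega}$ for each $u\in U$ and $\omega\in\{-1,1\}^R$. With $\omega$ uniform, put
\[
s_u(r)=\E_\omega\big[\omega_r(x_{u,\omega}-\overline{x}_{u,\omega})\big].
\]
The functions $\omega\mapsto\omega_r$ are orthonormal and $|x_{u,\omega}-\overline{x}_{u,\omega}|\leq1$, so $\sum_r s_u(r)^2\leq1$ by Bessel's inequality. For each $v\in V$ form a focal set of mass $1/|V|$ with one scenario for each $b\in L$, of cost
\[
\E_{e\sim v}\E_\omega\big[(1-\omega_{\pi_e(b)})\,x_{u(e),\omega}+(1+\omega_{\pi_e(b)})\,\overline{x}_{u(e),\omega}\big]
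=1-\E_{e\sim v}s_{u(e)}(\pi_e(b)).
\]
The coefficients are nonnegative and $z=|L|$.

Suppose that $\sigma$ satisfies all edges, and choose $x_{u,\omega}-\overline{x}_{u,\omega}=\omega_{\sigma(u)}$. Then $s_u(r)$ is 1 for $r=\sigma(u)$ and 0 otherwise. All costs lie in $[0,1]$ and the scenario $(v,\sigma(v))$ has cost~0, so $\Ha\leq\alpha$.

Suppose that the value is at most $\delta$, and take any feasible solution. Label each $v$ with the index $b_v$ of a cheapest scenario in its focal set. Give each $u$ a random label that equals $r$ with probability at least $s_u(r)^2$. Counting the satisfied edges shows that $\E_e s_{u(e)}(\pi_e(b_{v(e)}))^2\leq\delta$. Therefore
\[
\Ha\geq\LE=1-\E_e s_{u(e)}(\pi_e(b_{v(e)}))\geq1-\sqrt{\delta}.
\]
It suffices to choose $\sqrt\delta<\alpha\varepsilon$.
\end{proof}

\section{The ROBF problem on the unit simplex}
\label{secsimplex}

In Theorem~\ref{thmprod} the constraints force all row sums to be equal. On the unit simplex a solution may concentrate on a few rows, and then Lemma~\ref{avg} gives nothing. We will let each scenario of a focal set average over its own independent sample of edges. Light rows then behave as before. Very heavy rows are seldom sampled, so they typically raise the cost of just one scenario in a focal set, and the maximum charges for them in full. Rows of intermediate weight are made negligible by choosing the sample size at random from many scales.

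To keep heavy rows from meeting in one focal set, we need the graph to be an expander.

\begin{lem}
\label{expand}
Theorem~\ref{pcp} remains true for instances in which every function $\psi:V\to\mathbb{R}$ satisfies
\begin{equation}
\label{exp}
\E_u\big(\E_{e\sim u}\psi(v(e))\big)^2\leq\big(\E_v\psi(v)\big)^2+\delta\E_v\psi(v)^2.
\end{equation}
\end{lem}
\begin{proof}
The construction is the one with dummy vertices~\cite{FK00,M14,BSVV15}. The details are in Appendix~\ref{app}.
\end{proof}

\begin{thm}
\label{thmsimplex}
Let $z\geq2$, $\alpha\in(0,1]$, $\varepsilon>0$, and put $\kappa=\min\{\gamma,\alpha(z-1)\}$. There is a polynomial reduction from an NP-hard problem to ROBF on the unit simplex, with nonnegative scenarios and pairwise disjoint focal sets of size $z$, such that ${\rm OPT}\leq\alpha$ for yes-instances and ${\rm OPT}\geq\kappa-\varepsilon$ for no-instances.
\end{thm}
\begin{proof}
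Fix an integer $T\geq5/\varepsilon$ and define the constants
\begin{equation}
\label{scales}
B_1=1,\qquad D_s=zT^2B_s^2,\qquad B_{s+1}=z^2TB_sD_s\quad(s\in[T]),\qquad\delta=1/B_{T+1}.
\end{equation}
Take an instance from Lemma~\ref{expand} for this $\delta$. Let $\mathbb{X}$ be the unit simplex in $\mathbb{R}^{V\times L}$. We identify $\pmb{x}\in\mathbb{X}$ with $\pmb{\phi}=|V|\pmb{x}$, so the constraints read $\pmb{\phi}\geq\pmb{0}$ and $\E_v\phi_v=1$.

Consider the following random experiment. Choose $s\in[T]$, $u\in U$ and $g:R\to J$ uniformly and independently. Then choose independent edges $e_{k,d}\sim u$ for $k\in[z]$ and $d\in[D_s]$. Define a vector $\pmb{Y}(\pmb{\phi})\in\mathbb{R}^z_+$ by
\[
Y_k(\pmb{\phi})=\frac{1}{D_s}\sum_{d=1}^{D_s}\big(\pmb{y}_{e_{k,d},g}(\pmb{\phi})\big)_k,\qquad k\in[z].
\]
For each outcome of the experiment create $z$ new scenarios, with costs $Y_1(\pmb{\phi}),\dots,Y_z(\pmb{\phi})$. They form a focal set whose mass is the probability of that outcome. The costs are linear in $\pmb{x}$ and have nonnegative coefficients. There are at most $T\,|U|\,z^{|R|}\,|\mathcal{E}|^{zD_T}$ outcomes, so the construction is polynomial, and
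\[
\Ha(\pmb{x})=\E h(\pmb{Y}(\pmb{\phi})).
\]

Assume that $\sigma$ satisfies all edges. Then $\pmb{\phi}^\sigma$ is feasible, and~(\ref{complete}) gives $\pmb{Y}(\pmb{\phi}^\sigma)=\pmb{a}_{g(\sigma(u))}$ for every outcome. Hence ${\rm OPT}\leq\alpha$.

Assume now that the value is at most $\delta$, and fix a feasible $\pmb{\phi}$. Until the last step we condition on $s$ and write $B=B_s$, $D=D_s$, $B'=B_{s+1}$. Let $\pmb{\phi}^-$ keep the rows of $\pmb{\phi}$ with $\phi_v\leq B$, and let $\pmb{\phi}^+$ keep the rows with $\phi_v>B'$. In both matrices the other rows are set to zero. Put
\[
\lambda_s^{\pm}=\E_v\phi_v^{\pm},\qquad\pmb{Y}^{\pm}=\pmb{Y}(\pmb{\phi}^{\pm}).
\]
For every outcome,
\begin{equation}
\label{split}
h(\pmb{Y}(\pmb{\phi}))\geq h(\pmb{Y}^-)+\alpha\max_{k\in[z]}Y_k^+-B\cdot\mathbf{1}[\pmb{Y}^+\neq\pmb{0}].
\end{equation}
If $\pmb{Y}^+=\pmb{0}$, this is the monotonicity of $h$. Otherwise it follows from $h(\pmb{Y}^-)\leq B$ and $h(\pmb{Y}(\pmb{\phi}))\geq\alpha\max_kY_k^+$. We estimate the expectations of the three terms in~(\ref{split}).

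\emph{The first term.} Given $u$ and $g$, the coordinate $Y_k^-$ is an average of $D$ independent variables in $[0,B]$, and its mean is the $k$th coordinate of $\pmb{y}_{u,g}(\pmb{\phi}^-)$. Thus
\[
\E\|\pmb{Y}^--\pmb{y}_{u,g}(\pmb{\phi}^-)\|_2^2\leq\frac{zB^2}{D}=\frac{1}{T^2}.
\]
By~(\ref{scales}) we also have $\delta\leq1/B'\leq1/(TB)^2$. Inequality~(\ref{lip}) and Lemma~\ref{avg} now give
\begin{equation}
\label{t1}
\E h(\pmb{Y}^-)\geq\gamma\lambda_s^--B\sqrt\delta-\frac1T\geq\gamma\lambda_s^--\frac2T.
\end{equation}

\emph{The second term.} As the coordinates of $\pmb{Y}^+$ are nonnegative,
\begin{equation}
\label{maxmin}
\max_kY_k^+\geq\sum_kY_k^+-\sum_{k<k'}\min\{Y_k^+,Y_{k'}^+\}.
\end{equation}
Each pair $(e_{k,d},g)$ is uniformly distributed, and each $\pmb{a}_j$ has exactly $z-1$ ones. Therefore
\[
\E\sum_kY_k^+=\E_{e,g}\sum_k\big(\pmb{y}_{e,g}(\pmb{\phi}^+)\big)_k=(z-1)\lambda_s^+.
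\]
Put $\psi(v)=\sqrt{\phi_v^+}$. Then $\E_v\psi(v)^2\leq1$. Since $\psi(v)\leq\phi_v/\sqrt{B'}$, we also have $(\E_v\psi(v))^2\leq1/B'$. Next,
\[
Y_k^+\leq\frac1D\sum_{d}\psi(v(e_{k,d}))^2\leq\frac1D\Big(\sum_d\psi(v(e_{k,d}))\Big)^2,
\]
and so for $k\neq k'$
\[
\min\{Y_k^+,Y_{k'}^+\}\leq\sqrt{Y_k^+Y_{k'}^+}\leq\frac1D\sum_{d,d'\in[D]}\psi(v(e_{k,d}))\,\psi(v(e_{k',d'})).
\]
The edges $e_{k,d}$ and $e_{k',d'}$ are independent given $u$. By~(\ref{exp}),
\[
\E\min\{Y_k^+,Y_{k'}^+\}\leq D\E_u\big(\E_{e\sim u}\psi(v(e))\big)^2\leq D\Big(\frac{1}{B'}+\delta\Big)\leq\frac{2D}{B'}\leq\frac{2}{z^2T}.
\]
There are fewer than $z^2/2$ pairs $k<k'$, so~(\ref{maxmin}) yields
\begin{equation}
\label{t2}
\alpha\E\max_kY_k^+\geq\alpha(z-1)\lambda_s^+-\frac1T.
\end{equation}

\emph{The third term.} If $\pmb{Y}^+\neq\pmb{0}$, then one of the $zD$ vertices $v(e_{k,d})$ has row sum greater than $B'$. Each of them is uniform in $V$, so Markov's inequality gives
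\begin{equation}
\label{t3}
B\Pr[\pmb{Y}^+\neq\pmb{0}]\leq\frac{BzD}{B'}\leq\frac1T.
\end{equation}

Substituting~(\ref{t1}), (\ref{t2}) and~(\ref{t3}) into~(\ref{split}), we obtain
\[
\E\big[h(\pmb{Y}(\pmb{\phi}))\mid s\big]\geq\kappa(\lambda_s^-+\lambda_s^+)-\frac4T.
\]
It remains to average over $s$. The intervals $(B_s,B_{s+1}]$ are pairwise disjoint, and hence
\[
\sum_{s\in[T]}(1-\lambda_s^--\lambda_s^+)=\sum_{s\in[T]}\E_v\big[\phi_v\cdot\mathbf{1}[B_s<\phi_v\leq B_{s+1}]\big]\leq1.
\]
Since $\kappa\leq1$, we conclude that $\Ha(\pmb{x})\geq\kappa(1-1/T)-4/T\geq\kappa-\varepsilon$.
\end{proof}

\section{Approximation algorithms for the ROBF problem}
\label{secappr}

In this section we match both lower bounds. For a general polytope we replace $h$ by the convex function
\[
\overline{h}(\pmb{y})=\frac{\beta z-1}{z-1}\max_{k\in[z]}y_k+\frac{1-\beta}{z-1}\sum_{k\in[z]}y_k.
\]
Both coefficients are nonnegative. So $\sum_Fm(F)\overline{h}(\pmb{y}_F(\pmb{x}))$ is minimized by the following linear program:
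\begin{equation}
\label{lp}
\begin{array}{lll}
\min&\displaystyle\sum_{F\in\mathcal{F}}m(F)\Big(\frac{\beta z-1}{z-1}\,t_F+\frac{1-\beta}{z-1}\sum_{k\in[z]}(\pmb{y}_F(\pmb{x}))_k\Big)\\
&t_F\geq\pmb{c}_k^T\pmb{x}&F\in\mathcal{F},\ k\in F\\
&\pmb{x}\in\mathbb{X}.
\end{array}
\end{equation}

\begin{thm}
\label{thmlp}
If $\alpha>0$ and $\hat{\pmb{x}}$ is optimal in~(\ref{lp}), then $\Ha(\hat{\pmb{x}})\leq\rho\cdot{\rm OPT}$.
\end{thm}
\begin{proof}
We claim that $h\leq\overline{h}\leq\rho h$ on $\mathbb{R}_+^z$. Both functions are symmetric, and both are linear on the cone $y_1\geq\dots\geq y_z\geq0$. This cone is generated by the vectors consisting of $j$ ones followed by $z-j$ zeros, $j\in[z]$, so it is enough to check these vectors. For $j=z$ both functions equal~1. For $j<z$ we have $h=\alpha$ and
\[
\overline{h}=\beta+\frac{(j-1)(1-\beta)}{z-1}\in[\beta,\gamma]\subseteq[\alpha,\rho\alpha].
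\]
This proves the claim. If $\pmb{x}^*$ is optimal in~(\ref{robf}), then
\[
\Ha(\hat{\pmb{x}})\leq\sum_{F\in\mathcal{F}}m(F)\overline{h}(\pmb{y}_F(\hat{\pmb{x}}))\leq\sum_{F\in\mathcal{F}}m(F)\overline{h}(\pmb{y}_F(\pmb{x}^*))\leq\rho\,\Ha(\pmb{x}^*).\qedhere
\]
\end{proof}

The proof uses only the nonnegativity of the costs. The guarantee therefore extends to convex sets and convex cost functions, for which~(\ref{lp}) is a convex program. For $\alpha\leq1/z$ the variables $t_F$ can be dropped and~(\ref{lp}) is one instance of~(\ref{det}). In this range the ratio $\rho$ is thus also attained for every polynomially solvable combinatorial problem.

On the simplex, for small $\alpha$, it is better to replace $h$ by a concave function.

\begin{prop}
\label{propvertex}
Let $0\leq\alpha\leq1/z$, and let $\hat{\pmb{x}}$ minimize $\Ha$ among the vertices of $\mathbb{X}$. Then $\Ha(\hat{\pmb{x}})\leq(z-1){\rm OPT}$. If $\alpha=0$, then $\hat{\pmb{x}}$ is optimal.
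\end{prop}
\begin{proof}
The function $\tilde h(\pmb{y})=\alpha\sum_ky_k+(1-\alpha z)\min_ky_k$ is concave. For $y_1\geq\dots\geq y_z\geq0$,
\[
0\leq\tilde h(\pmb{y})-h(\pmb{y})=\alpha\sum_{k=2}^{z-1}(y_k-y_z)\leq(z-2)\alpha y_1\leq(z-2)h(\pmb{y}).
\]
Hence the concave function $\tilde{\rm H}(\pmb{x})=\sum_Fm(F)\tilde h(\pmb{y}_F(\pmb{x}))$ satisfies $\Ha\leq\tilde{\rm H}\leq(z-1)\Ha$. It attains its minimum over $\mathbb{X}$ at a vertex $\pmb{x}'$, and
\[
\Ha(\hat{\pmb{x}})\leq\Ha(\pmb{x}')\leq\tilde{\rm H}(\pmb{x}')\leq(z-1){\rm OPT}.
\]
For $\alpha=0$ we have $\tilde{\rm H}=\Ha$, which gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Part~(i) follows from Theorems~\ref{thmprod} and~\ref{thmlp}, because $(\gamma-\varepsilon)/\alpha$ tends to $\rho$ as $\varepsilon\to0$. The lower bound in~(ii) follows in the same way from Theorem~\ref{thmsimplex}, because $\kappa/\alpha=\rho_\Delta$ by~(\ref{rho}). For the upper bound in~(ii), use Theorem~\ref{thmlp} if $\alpha\geq1/z$. If $\alpha<1/z$, evaluate the $n$ vertices of the simplex and use Proposition~\ref{propvertex}. Part~(iii) follows from Theorem~\ref{thmprod}, where now $\gamma=1-1/z>0$, and from Proposition~\ref{propvertex}.
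\end{proof}

\section{Extension to fuzzy focal sets}
\label{secpos}

In the possibilistic model of~\cite[Section~7]{GGKZ23}, masses $m_1,\dots,m_p$ with sum~1 are assigned to $p$ fuzzy sets of scenarios. The $i$th set is described by a possibility distribution $\xi_i:[K]\to[0,1]$ that attains the value~1. Its cuts are the nonempty sets $F_i^\tau=\{k:\xi_i(k)\geq\tau\}$, $\tau\in(0,1]$. It is shown there that the model is equivalent to an ordinary mass function. Each cut of $\xi_i$ receives $m_i$ times the length of the interval of levels that produce it. So~(\ref{ule}) becomes
\[
\UE(\pmb{x})=\sum_{i\in[p]}m_i\int_0^1\max_{k\in F_i^\tau}\pmb{c}_k^T\pmb{x}\,d\tau,\qquad
\LE(\pmb{x})=\sum_{i\in[p]}m_i\int_0^1\min_{k\in F_i^\tau}\pmb{c}_k^T\pmb{x}\,d\tau.
\]
If $p$ is unrestricted, then Theorem~\ref{main} carries over, with $z$ bounding the sizes of the supports. If $p$ is fixed and the sets are crisp, then the problem is polynomially solvable~\cite[Theorem~2]{GGKZ23}. A fixed number of fuzzy sets lies between these two cases.

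\begin{thm}
\label{thmpos}
For each $\alpha\in[0,1)$ the possibilistic ROBF problem is strongly NP-hard, even if $p=1$ and $\mathbb{X}=\mathbb{Q}_N$. For $\alpha>0$ and $\varepsilon>0$, a $(1+\varepsilon)$-approximate solution can be found by solving at most $K^{p\lceil1/(\alpha\varepsilon)\rceil}$ linear programs. This is a PTAS for fixed $p$ and $\alpha$.
\end{thm}
\begin{proof}
Take a \textsc{Max Cut} instance with edges $\{u_j,v_j\}$, $j\in[M]$, and let $C$ be as in the proof of Theorem~\ref{thmcube}. Create a scenario of constant cost $M+1$ and possibility~1. For each $j\in[M]$ create two scenarios of costs $j\pm(x_{u_j}-x_{v_j})$ and possibility $j/M$. On $\mathbb{Q}_N$ these costs can be written as linear functions with integer coefficients in $[0,M+1]$. For $\tau\in(\frac{j-1}{M},\frac jM]$, the cut consists of the constant scenario and the scenarios of the edges $j,\dots,M$. Its largest cost is $M+1$ and its smallest cost is $j-|x_{u_j}-x_{v_j}|$. Hence
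\[
\Ha=\alpha(M+1)+(1-\alpha)\Big(\frac{M+1}{2}-\frac{C(\pmb{x})}{M}\Big),
\]
which proves strong NP-hardness.

For the algorithm let $T=\lceil1/(\alpha\varepsilon)\rceil$ and $q_i(\pmb{x},\tau)=\min_{k\in F_i^\tau}\pmb{c}_k^T\pmb{x}$. This function is nonnegative and nondecreasing in $\tau$, so
\[
\int_0^1q_i(\pmb{x},\tau)\,d\tau\leq\frac1T\sum_{t\in[T]}q_i(\pmb{x},t/T)\leq\int_0^1q_i(\pmb{x},\tau)\,d\tau+\frac{q_i(\pmb{x},1)}{T}.
\]
Every cut of $\xi_i$ contains $F_i^1$, and therefore $\sum_im_iq_i(\pmb{x},1)\leq\UE(\pmb{x})\leq\Ha(\pmb{x})/\alpha$. It follows that
\[
G(\pmb{x})=\alpha\,\UE(\pmb{x})+\frac{1-\alpha}{T}\sum_{i\in[p]}\sum_{t\in[T]}m_i\,q_i(\pmb{x},t/T)
\]
satisfies $\Ha\leq G\leq(1+\varepsilon)\Ha$. To minimize $G$, try all choices of one scenario $k_{i,t}\in F_i^{t/T}$ for each pair $(i,t)$, and replace $q_i(\pmb{x},t/T)$ by $\pmb{c}_{k_{i,t}}^T\pmb{x}$. There are at most $K^{pT}$ choices. Each gives a linear program, because $\UE$ is a nonnegative combination of at most $pK$ maxima of linear functions.
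\end{proof}

\section{Conclusions}

We have determined how well the generalized Hurwicz criterion can be minimized in polynomial time over a polytope, for each degree $\alpha$ and each bound $z$ on the size of the focal sets. For $\alpha>0$ one linear program gives the best possible ratio. On the unit simplex the same program is optimal for $\alpha\geq1/z$, and for smaller $\alpha$ the optimal guarantee comes from choosing the best vertex. For $\alpha>0$ and a fixed number of possibility distributions, the optimum can be approximated arbitrarily well.

On the hypercube with nonnegative scenarios we have found the boundary of polynomial solvability and the limiting threshold $1/\alpha$. The exact threshold for this feasible set and a fixed $z$ is left open.

\appendix

\section{Proof of Lemma~\ref{expand}}
\label{app}
\begin{proof}
Take an instance from Theorem~\ref{pcp} and let $t=\lceil1/\delta\rceil$. Replace $V$ by $V^t$ and $L$ by $L^t$, and keep $U$ and $R$. For each $\pmb{v}=(v_1,\dots,v_t)$, each $i\in[t]$ and each old edge $e$ incident to $v_i$, create an edge between $\pmb{v}$ and $u(e)$ with the map $(b_1,\dots,b_t)\mapsto\pi_e(b_i)$. The new multigraph has polynomial size and is regular on both sides.

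The value does not change. Indeed, fix the labels of $U$, and let $w(v)$ be the largest fraction of the old edges at $v$ that one label of $v$ can satisfy. The coordinates of a label of $\pmb{v}$ can be optimized separately, so the corresponding fraction at $\pmb{v}$ is $\frac1t\sum_iw(v_i)$. Its average over $\pmb{v}$ is $\E_vw(v)$.

It remains to verify~(\ref{exp}). Let $\psi:V^t\to\mathbb{R}$ have mean $\overline{\psi}$, and put
\[
\psi_i(v)=\E[\psi(\pmb{v})\mid v_i=v]-\overline{\psi},\qquad i\in[t].
\]
The function $\pmb{v}\mapsto\psi_i(v_i)$ is the orthogonal projection of $\psi$ onto the space of functions that have mean zero and depend only on $v_i$. These $t$ spaces are mutually orthogonal, so
\[
\sum_{i\in[t]}\E_v\psi_i(v)^2\leq\E_{\pmb{v}}\psi(\pmb{v})^2.
\]
A uniformly random new edge at $u$ is obtained by choosing a uniform $i\in[t]$ and an old edge $e\sim u$, setting $v_i=v(e)$, and choosing the other coordinates uniformly and independently. The average of $\psi$ over the new edges at $u$ is therefore $\overline{\psi}+A(u)$, where
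\[
A(u)=\frac1t\sum_{i\in[t]}\E_{e\sim u}\psi_i(v(e)).
\]
We have $\E_uA(u)=0$, and Jensen's inequality gives
\[
\E_uA(u)^2\leq\frac1t\sum_{i\in[t]}\E_v\psi_i(v)^2\leq\delta\E_{\pmb{v}}\psi(\pmb{v})^2.
\]
Thus $\E_u(\overline{\psi}+A(u))^2\leq\overline{\psi}^{\,2}+\delta\E_{\pmb{v}}\psi(\pmb{v})^2$, which is~(\ref{exp}) for the new instance.
\end{proof}

\end{document}
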